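\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MMLP}{\textsc{MMLP}}
\newcommand{\MProlog}{\textsc{MProlog}}
\newcommand{\Amod}{\mathcal A}
\newcommand{\HA}{H_{\Amod}}
\newcommand{\NA}{\mathcal N_{\Amod}}
\newcommand{\FA}{\mathcal F_{\Amod}}
\newcommand{\Tree}{\mathcal T}
\newcommand{\NNF}{\mathsf{nnf}}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\Comp}{\operatorname{Comp}}
\newcommand{\Inst}{\operatorname{Inst}}
\newcommand{\Flex}{\operatorname{Flex}}
\newcommand{\Prm}{\operatorname{Par}}
\newcommand{\scope}{\operatorname{sc}}
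\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\FV}{\operatorname{FV}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\at}{\,{:}\,}

\title{Answer Completeness for Multimodal Logic Programming\\ by a Single Focused Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Tokuo's answer characterization for the logic programming system \MMLP{}. The setting is first-order multimodal logic without equality, with a constant domain, rigid terms, and any finite selection of indexed $\mathrm D$, $\mathrm T$, $\mathrm I$, $\mathrm B$, $4$, and $5$ schemes. For every finite program and every query, the answers justified by the Hilbert system are exactly the instances of the computed answers, whether or not execution is focused. The proof grows one focused search tree, which does not depend on the answer, and shows that every correct answer closes a finite stage of it. No derivation has to be focalized, regularized, or abstracted. Modal propagation is justified by a direct Hilbert calculation, without a canonical model, and unification is analyzed through one invariant. Hilbert completeness and cut-free completeness of the ordinary and focused calculi follow from the same search.
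\end{abstract}

\section{Introduction}\label{sec:introduction}

\subsection{Motivation}

The basic question about a logic programming system is whether it computes the substitutions that its logic prescribes. Tokuo~\cite{tokuo} answers this question for \MMLP{}, in which programs and queries are unrestricted first-order multimodal formulas. His main theorem identifies the correct answers, defined by a Hilbert system, with the instances of the answers computed by a nested sequent calculus with unification. It holds for both unrestricted and focused execution.

The original proof reaches a computation through a chain of proof transformations. Given a correct answer, it obtains an ordinary derivation by saturation. It then focalizes that derivation by inversion and weakening, regularizes its parameters, abstracts its witnesses into metavariables, and renames the result into a canonical form. Soundness depends on a second model construction, the canonical model of the propositional fragment. We prove the same theorem, for the same system, with one model construction and without this chain.

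\subsection{Separation of search from instantiation}

The symbolic rules of \MMLP{} do not inspect terms. A focused search tree can therefore be grown before any witness or answer is chosen. We grow it in rounds, and each round performs every choice that was available when the round began. Terms enter afterwards through a \emph{valuation} of the metavariables. Fix a list $t_1,t_2,\ldots$ in which every term occurs infinitely often, and give the value $t_n$ to each metavariable of round $n$ whose scope permits it. A branch that never closes under this valuation describes a countermodel. Thus a correct answer closes a finite stage, and that stage is already symbolic, focused, and canonically named.

Valuations also connect search with unification. Every unification step preserves the solving valuations on the original variables. It follows that the instances of a computed answer are just the values that ground solutions give to the answer variables. Soundness and completeness both use this one equality.

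\subsection{Main results}

The main result is Theorem~\ref{thm:main}. For every modal module $\Amod$, finite program $P$, and query $G$ in the framework of Section~\ref{sec:framework},
\[
 \Inst(\Comp^{\mathrm F}_{\Amod}(P,G))=\Corr^{\mathrm H}_{\Amod}(P,G)=\Inst(\Comp^{\mathrm M}_{\Amod}(P,G)),
\]
where $\mathrm F$ marks focused execution and $\mathrm M$ marks unrestricted execution. Moreover, iterative deepening eventually returns a generalization of each correct answer. These are the answer characterization and answer completeness theorems of~\cite[Sections~5 and~6]{tokuo}. The proof shows in addition that a single computable increasing sequence of trees serves all correct answers. Only the stage and the closing formulas at its leaves have to be chosen.

Along the way we prove that Hilbert theoremhood, validity, focused derivability, and ordinary derivability coincide (Theorem~\ref{thm:adequacy}). Neither theorem relies on a result of~\cite{tokuo} or on a cited completeness theorem. The comparison with Nguyen's \MProlog{} follows as Corollary~\ref{cor:conservativity}, which uses Nguyen's theorems about his own calculus. Our equivalence of focused and ordinary derivability is semantic, so it does not supply the syntactic transformation given in~\cite{tokuo}. We do not treat the raw structural calculus of that paper, which has no role in answer computation.

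\subsection{Proof-theoretic context}

The system and the statements being reproved are due to Tokuo~\cite{tokuo}, whose proof is the only earlier one known to us. Lemmas~\ref{lem:horn}, \ref{lem:local}, and~\ref{lem:instantiation} and Section~\ref{sec:conservativity} are condensed forms of his arguments. The route differs in Lemma~\ref{lem:propagation}, Theorem~\ref{thm:unification}, Lemma~\ref{lem:answers}, and Lemma~\ref{lem:closure}.

The central idea comes from classical free-variable tableaux. There one expands a tableau fairly, substitutes an enumeration of terms for its variables, and applies Hintikka's lemma~\cite{fitting,beckert}, following the systematic tableaux of Smullyan~\cite{smullyan}. Giese~\cite{giese} organizes search without backtracking around the set of instantiations that close a tableau. Wirth~\cite{wirth} studies preservation of solutions in calculi without Skolemization. We adapt the tableau argument to permission sets, answer variables, and the focused nested calculus.

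Completeness of nested calculi by failed proof search appears in Br\"unnler~\cite{brunnler} and, for quantified logics with Horn frame conditions, in Lyon and Orlandelli~\cite{lyon}. Propagation along paths described by a grammar is developed by Gor\'e, Postniece, and Tiu~\cite{gore} and by Tiu, Ianovski, and Gor\'e~\cite{tiu}. The five calculations in Lemma~\ref{lem:propagation} are modeled on the usual canonicity arguments~\cite{blackburn}, with positions of a sequent in place of maximal consistent sets. Focusing is due to Andreoli~\cite{andreoli}, and Chaudhuri, Marin, and Stra{\ss}burger~\cite{chaudhuri} brought it to nested sequents.

The analysis of unification by transformations that preserve solutions is that of Martelli and Montanari~\cite{martelli}. Scope conditions on unifiers are studied by Miller~\cite{miller} and by Nadathur, Jayaraman, and Kwon~\cite{nadathur}.

\subsection{Paper structure}

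Section~\ref{sec:framework} recalls the logic and its correct answers. Section~\ref{sec:kernel} justifies the nested calculus inside the Hilbert system. Section~\ref{sec:unification} analyzes unification, and Section~\ref{sec:symbolic} describes computed answers by valuations. Section~\ref{sec:focused} constructs the search and proves the main theorem. Section~\ref{sec:conservativity} derives the comparison with \MProlog{}.

\section{Declarative framework}\label{sec:framework}

This section defines the answers that execution is required to find.

\subsection{Source syntax}

Fix a countable, effectively presented first-order signature, countably infinitely many object variables, and modal indices $1,\ldots,m$. Terms over this signature are called \emph{ordinary}. \emph{Source formulas} are built from atoms $p(\bar t)$ and $\bot$ with $\neg,\land,\lor,\to,\forall,\exists,\Box_i,\Diamond_i$. There is no equality. We identify formulas that differ only in bound variables. Substitutions avoid capture and are written on the right, so $\theta\gamma$ applies $\theta$ first.

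\emph{Core formulas} are built from $p(\bar t),\overline p(\bar t),\bot,\top$ with $\land,\lor,\forall,\exists,\Box_i,\Diamond_i$. We read $\overline p(\bar t)$ as $\neg p(\bar t)$ and $\top$ as $\neg\bot$. The core formulas $\NNF^+(A)$ and $\NNF^-(A)$ are the negation normal forms of $A$ and $\neg A$. They are obtained by reading $B\to C$ as $\neg B\lor C$ and moving negations inward. Both translations commute with substitution.

\subsection{Hilbert specification and models}

\begin{definition}[Modal module]\label{def:module}
A \emph{modal module} $\Amod$ is a finite set of schemes from the following table. The last column is used in Section~\ref{sec:certificates}.
\[
\begin{array}{llll}
 &\text{scheme}&\text{frame clause}&\text{production}\\[2pt]
\mathrm D_i&\Box_iA\to\Diamond_iA&\forall u\,\exists v\;uR_iv&\text{none}\\
\mathrm T_i&\Box_iA\to A&uR_iu&i\to\epsilon\\
\mathrm I(i,j)&\Box_iA\to\Box_jA&uR_jv\to uR_iv&i\to j\\
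\mathrm B(i,j)&A\to\Box_i\Diamond_jA&uR_iv\to vR_ju&\bar j\to i\\
4(i,j,k)&\Box_iA\to\Box_j\Box_kA&uR_jv\land vR_kw\to uR_iw&i\to jk\\
5(i,j,k)&\Diamond_iA\to\Box_j\Diamond_kA&uR_jv\land uR_iw\to vR_kw&k\to\bar ji
\end{array}
\]
The \emph{Horn clauses} of $\Amod$ are the frame clauses of its schemes other than the $\mathrm D_i$.
\end{definition}

\begin{definition}[Theoremhood and validity]
The Hilbert system $\HA$ extends classical first-order logic by the schemes of $\Amod$ and, for each $i$, by
\[
\Box_i(A\to B)\to(\Box_iA\to\Box_iB),\qquad
\Diamond_iA\leftrightarrow\neg\Box_i\neg A,\qquad
\forall x\Box_iA\leftrightarrow\Box_i\forall xA.
\]
The last scheme consists of the Barcan formula and its converse. The rules are modus ponens, generalization, and necessitation.

A \emph{model} is a Kripke model whose relations $R_1,\ldots,R_m$ satisfy the frame clauses of $\Amod$. It has one nonempty domain, and only the interpretation of predicates depends on the world. A formula is \emph{valid} if it holds at every world of every model under every assignment.
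\end{definition}

\begin{lemma}[Elementary properties]\label{lem:elementary}
Every theorem of $\HA$ is valid. Moreover, $\HA$ proves $A\leftrightarrow\NNF^+(A)$ and $\neg A\leftrightarrow\NNF^-(A)$.
\end{lemma}

\begin{proof}
The classical and normal modal axioms hold in every model. The Barcan equivalence holds because the domain is constant, and each scheme of $\Amod$ follows at once from its frame clause. The three rules preserve validity. For the second assertion, $\HA$ admits replacement of provable equivalents, and it proves the double negation, De Morgan, and duality laws used to move negations inward.
\end{proof}

\subsection{Declarative answers}

A \emph{program} $P$ is a finite set of closed source formulas, and $\widehat P$ is their conjunction ($\neg\bot$ if $P$ is empty). A \emph{query} is a source formula $G$ with a set $A_G\subseteq\FV(G)$ of \emph{answer variables}. An \emph{ordinary substitution} replaces finitely many object variables by ordinary terms.

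\begin{definition}[Correct answers and instances]
An \emph{answer} is an ordinary substitution $\theta$ that moves only variables of $A_G$. It is \emph{correct} if $\HA\vdash\widehat P\to\forall\bar Y\,G\theta$, where $\bar Y$ lists $\FV(G\theta)$. The correct answers form the set $\Corr^{\mathrm H}_{\Amod}(P,G)$.

The set $\Inst(\theta)$ of \emph{instances} of $\theta$ consists of the restrictions of $\theta\gamma$ to $A_G$, where $\gamma$ is an ordinary substitution fixing every variable of $\FV(G)\setminus A_G$. For a set of answers, $\Inst$ denotes the union of their sets of instances.
\end{definition}

\section{Certificate kernel}\label{sec:kernel}

This section recalls the nested calculus and proves directly that its rules preserve Hilbert theoremhood.

\subsection{Nested syntax}

Fix a countably infinite set of \emph{parameters}. \emph{Proof terms} are built like ordinary terms but may also contain parameters. In $\HA$ and in models we read parameters as further object variables. This adds no source theorems, since the parameters of a finite proof can be renamed to unused variables.

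A \emph{sequent} $S$ is a finite rooted tree of \emph{positions}, with edges $u\xrightarrow{i}v$ labeled by modal indices and a finite multiset of core formulas at each position. If $u$ carries $A_1,\ldots,A_k$, put
\[
 \sem S_u=A_1\lor\cdots\lor A_k\lor\bigvee_{u\xrightarrow{i}v}\Box_i\sem S_v ,
\]
where an empty disjunction is $\bot$. The formula $\sem S$ is $\sem S_u$ for the root position $u$, and $S$ is \emph{valid} if $\sem S$ is. We write $u\at A$ for an occurrence of $A$ at $u$, and $S,u\at A$ for the result of adding one to $S$.

\subsection{Certificates}\label{sec:certificates}

A \emph{walk} in $S$ may cross an $i$ edge forward, reading the letter $i$, or backward, reading $\bar i$. Its \emph{label} is the word read. Put $\bar{\bar i}=i$ and $\overline{l_1\cdots l_n}=\bar l_n\cdots\bar l_1$. The \emph{grammar} of $\Amod$ consists of the productions $l\to\zeta$ of its schemes and their converses $\bar l\to\bar\zeta$. A \emph{certificate} for $u\leadsto_iv$ is a walk from $u$ to $v$ together with a derivation of its label from $i$. We write $u\leadsto_iv$ if there is one.

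\begin{lemma}[Horn closure]\label{lem:horn}
The family $(\leadsto_i)_i$ is the least family of relations on the positions of $S$ that contains the edges and satisfies the Horn clauses of $\Amod$.
\end{lemma}

\begin{proof}
For a family $R$, let $R_{\bar i}$ be the converse of $R_i$. Let $R_{l_1\cdots l_n}$ be the composite of $R_{l_1},\ldots,R_{l_n}$ from left to right, with $R_\epsilon$ the identity. By the table, $R$ satisfies the Horn clauses exactly when $R_\zeta\subseteq R_l$ for every production $l\to\zeta$.

Suppose that $R$ satisfies these inclusions and contains the edges. Then $R_\xi\subseteq R_i$ whenever $\xi$ is derivable from $i$, and $R_\xi$ relates the ends of every walk with label $\xi$. Hence ${\leadsto_i}\subseteq R_i$.

Now take $R_i={\leadsto_i}$. This family contains the edges. Walks can be reversed and the grammar is closed under converses. So for every letter $l$, barred or not, $uR_lv$ holds exactly when some walk from $u$ to $v$ has a label derivable from $l$. Concatenating such walks gives $R_\zeta\subseteq R_l$ for every production $l\to\zeta$.
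\end{proof}

The relations $\leadsto_i$ can therefore be computed by iterating the clauses on the finite set of positions. When $u\leadsto_iv$ holds, exhaustive search finds a certificate.

\subsection{Ordinary certificate calculus}

\begin{definition}[Certificate calculus]\label{def:rules}
A sequent is \emph{initial} if some position carries $\top$, or carries both $p(\bar t)$ and $\overline p(\bar t)$. The rules of $\NA$, read from conclusion to premises, are as follows.
\begin{center}
\begin{tabular}{ll}
$(\lor)$&Replace $u\at A\lor B$ by $u\at A$ and $u\at B$.\\
$(\land)$&Replace $u\at A\land B$ by $u\at A$ in one premise and by $u\at B$ in another.\\
$(\forall)$&Replace $u\at\forall xA$ by $u\at A(a/x)$, for a parameter $a$ not in the conclusion.\\
$(\Box_i)$&Replace $u\at\Box_iA$ by a new $i$ child of $u$ carrying $A$.\\
$(\exists)$&Keep $u\at\exists xA$ and add $u\at A(t/x)$, for a proof term $t$.\\
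$(\Diamond_i)$&Keep $u\at\Diamond_iA$ and add $v\at A$, given a certificate for $u\leadsto_iv$.\\
$(\mathrm d_i)$&Give a position a new empty $i$ child, provided $\mathrm D_i\in\Amod$.
\end{tabular}
\end{center}
The parameter $a$ in $(\forall)$ is its \emph{eigenparameter}. We write $\NA\vdash S$ if $S$ is the conclusion of a finite tree of inferences with initial leaves.
\end{definition}

We shall use the following \emph{persistence} property. From conclusion to premises, no rule removes a position, an edge, a literal, $\top$, an existential formula, or a diamond formula.

\subsection{Hilbert certification}

Write $\vdash S$ for $\HA\vdash\sem S$. Within this subsection, positions may carry arbitrary formulas. Up to provable equivalence, $\sem S$ is unchanged if we add $\bot$ at a position, merge two formulas at a position into their disjunction, or replace the subtree at an $i$ child $v$ of $u$ by $u\at\Box_i\sem S_v$. We do this without comment.

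\begin{lemma}[Local reasoning]\label{lem:local}
Let $u$ be a position of $S$.
\begin{enumerate}
\item[(L)] If $\HA\vdash A_1\land\cdots\land A_k\to B$, where $k\ge0$, and $\vdash S,u\at A_j$ for every $j$, then $\vdash S,u\at B$.
\item[(U)] If $\vdash S,u\at A(a/x)$ and $a$ occurs in neither $S$ nor $A$, then $\vdash S,u\at\forall xA$.
\end{enumerate}
\end{lemma}

\begin{proof}
Follow the path from the root to $u$. It shows that $\sem{S,u\at F}$ is provably equivalent to $\Phi(F)$, where $\Phi$ is a composite of operators $\Box_i$ and $C\lor(\cdot)$, with each $C$ built from parts of $S$. In $\HA$, each such operator $O$ is monotone and preserves finite conjunctions, including the empty one. If $a$ is not in $S$, it also satisfies $\forall a\,O(F)\to O(\forall aF)$, by the Barcan formula or by classical logic. These properties pass to composites. The first two give (L). Generalization on $a$ and the third give (U).
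\end{proof}

For propagation, we consider all pairs of positions between which it preserves theoremhood. By Lemma~\ref{lem:horn}, it is enough to check that these pairs include the edges and satisfy the Horn clauses.

\begin{lemma}[Propagation]\label{lem:propagation}
If $u\leadsto_iv$ in $S$ and $\vdash S,v\at A$, then $\vdash S,u\at\Diamond_iA$.
\end{lemma}

\begin{proof}
Fix the tree of positions. Write $u\at A\preceq v\at B$ if, for every sequent $S$ on this tree, $\vdash S,u\at A$ implies $\vdash S,v\at B$. This relation is transitive, and (L) gives $u\at A\preceq u\at B$ whenever $\HA\vdash A\to B$.

It also admits contraposition: $u\at A\preceq v\at B$ implies $v\at\neg B\preceq u\at\neg A$. Indeed, suppose $\vdash S,v\at\neg B$, and let $S'$ be $S,u\at\neg A$. By (L) with excluded middle, $\vdash S',u\at A$, and hence $\vdash S',v\at B$. By (L) with $\bot\to\neg A$, the supposition gives $\vdash S',v\at\neg B$. By (L) with $B\land\neg B\to\bot$, we obtain $\vdash S'$.

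By contraposition and modal duality, the two conditions
\[
 u\at\Box_iA\preceq v\at A\ \text{ for all }A,
 \qquad\qquad
 v\at A\preceq u\at\Diamond_iA\ \text{ for all }A
\]
are equivalent. Write $uR_iv$ when they hold. We must show that ${\leadsto_i}\subseteq R_i$.

Let $u\xrightarrow{i}v$ be an edge and put $C=\sem S_v$. Remove the subtree at $v$, and apply (L) at $u$ to the theorem $\Box_iC\lor\Box_iA\to\Box_i(C\lor A)$. This turns $\vdash S,u\at\Box_iA$ into $\vdash S,v\at A$, so $uR_iv$. Finally, each Horn clause of $\Amod$ follows from its own scheme:
\[
\begin{array}{llll}
 &\text{assume}&\text{then, for every }A&\text{hence}\\[2pt]
\mathrm T_i& &u\at\Box_iA\preceq u\at A&uR_iu\\
\mathrm I(i,j)&uR_jv&u\at\Box_iA\preceq u\at\Box_jA\preceq v\at A&uR_iv\\
\mathrm B(i,j)&uR_iv&u\at A\preceq u\at\Box_i\Diamond_jA\preceq v\at\Diamond_jA&vR_ju\\
4(i,j,k)&uR_jv,\ vR_kw&u\at\Box_iA\preceq u\at\Box_j\Box_kA\preceq v\at\Box_kA\preceq w\at A&uR_iw\\
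5(i,j,k)&uR_jv,\ uR_iw&w\at A\preceq u\at\Diamond_iA\preceq u\at\Box_j\Diamond_kA\preceq v\at\Diamond_kA&vR_kw.
\end{array}
\]
Lemma~\ref{lem:horn} now gives ${\leadsto_i}\subseteq R_i$.
\end{proof}

\begin{theorem}[Hilbert certification]\label{thm:certification}
If $\NA\vdash S$, then $\HA\vdash\sem S$.
\end{theorem}

\begin{proof}
We use induction on the derivation. The rules $(\lor)$ and $(\Box_i)$ preserve $\sem S$ up to provable equivalence. The rule $(\forall)$ is (U), and $(\Diamond_i)$ is Lemma~\ref{lem:propagation} followed by merging two copies of $\Diamond_iA$. Initial sequents and the rules $(\land)$, $(\exists)$, $(\mathrm d_i)$ follow from (L), applied to the theorems
\[
\top,\qquad p(\bar t)\lor\neg p(\bar t),\qquad A\land B\to A\land B,\qquad
\exists xA\lor A(t/x)\to\exists xA,\qquad \Box_i\bot\to\bot .
\]
The last of these follows from $\mathrm D_i$ and $\neg\Diamond_i\bot$.
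\end{proof}

\section{Scoped unification}\label{sec:unification}

Execution postpones the choice of terms by using variables whose values may contain only specified parameters. This section determines what the unification algorithm of \MMLP{} computes.

\subsection{Permissions and valuations}

Fix a new supply of \emph{flexible variables}. Each such variable $V$ has a fixed finite set $\pi(V)$ of parameters, its \emph{permission}. The supply is divided into answer, witness, and auxiliary reserves. Each reserve effectively provides infinitely many variables of every permission. \emph{Symbolic terms} extend proof terms by flexible variables. Write $\Prm(t)$ and $\Flex(t)$ for the parameters and the flexible variables of $t$, and define the \emph{scope} of $t$ by
\[
 \scope(t)=\Prm(t)\cup\bigcup_{V\in\Flex(t)}\pi(V).
\]
The same notation applies to sequents and sets of equations.

\begin{definition}[Valuation]
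A \emph{valuation} is a map $g$ from flexible variables to symbolic terms such that $\scope(g(V))\subseteq\pi(V)$ for every $V$. It acts on expressions by one simultaneous replacement. It is \emph{ground} if all its values are proof terms, which may contain object variables. It \emph{solves} a set $E$ of equations if $sg=tg$ for every $s\doteq t$ in $E$.
\end{definition}

Every valuation satisfies $\scope(tg)\subseteq\scope(t)$. Hence valuations are closed under composition.

\subsection{Rewrite system}

\begin{definition}[Scoped unification]
The input is a finite set $E_0$ of equations and a finite set $C_0\supseteq\Flex(E_0)$ of flexible variables. A state $(E,\eta)$ consists of a set of equations and a map from $C_0$ to symbolic terms. The run starts from $(E_0,\mathrm{id})$ and uses the following rules, in which $X$ and $Y$ are flexible, and object variables and parameters count as constants.
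\begin{description}
\item[Delete.] Remove $t\doteq t$.
\item[Decompose.] Replace $f(s_1,\ldots,s_k)\doteq f(t_1,\ldots,t_k)$ by the equations $s_j\doteq t_j$.
\item[Orient.] Replace $t\doteq X$ by $X\doteq t$ if $t$ is not a flexible variable.
\item[Fail.] Fail on an equation whose sides have different nonflexible head symbols. Fail on $X\doteq t$ if $X$ is a proper subterm of $t$, or if $\Prm(t)\nsubseteq\pi(X)$.
\item[Restrict.] Suppose that no rule above applies to $X\doteq t$, and that $\pi(Y)\nsubseteq\pi(X)$ for some $Y\in\Flex(t)$. Take an auxiliary variable $Y'$, new to the run, with $\pi(Y')=\pi(X)\cap\pi(Y)$. Pass to $(E\delta,\eta\delta)$ with $\delta=[Y'/Y]$.
\item[Bind.] If no rule above applies to $X\doteq t$, pass to $(E\delta,\eta\delta)$ with $\delta=[t/X]$, omitting the image $t\doteq t$ of the selected equation.
\end{description}
When $E$ is empty, the run returns $\eta$, extended by the identity outside $C_0$.
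\end{definition}

\MMLP{} fixes an order in which these rules are tried. The next theorem holds for every order.

\subsection{Solution factorization}

\begin{theorem}[Scoped unification]\label{thm:unification}
Every run terminates. If it fails, no valuation solves $E_0$. If it returns $\mu$, then $\mu$ is an idempotent valuation solving $E_0$, and every valuation solving $E_0$ agrees on $C_0$ with $\mu h$ for some valuation $h$.
\end{theorem}

\begin{proof}
Consider $\sum_{V\in\Flex(E)}(1+|\pi(V)|)$, the number of symbols in $E$, and the number of equations to which Orient applies. Restrict and Bind lower the first number. Delete and Decompose lower the second without raising the first. Orient lowers the third without raising the others. Hence the run stops. Some rule applies to every equation, so it stops by failing or with $E$ empty.

We claim that no step changes the following set of maps on $C_0$:
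\[
 \Sol(E,\eta)=\{\eta g: g\text{ is a valuation solving }E\}.
\]
Delete, Decompose, and Orient change neither $\eta$ nor the solutions of $E$. In Restrict and Bind, $\delta$ is a valuation. If $h$ solves $E\delta$, then $\delta h$ solves $E$, so $\Sol(E\delta,\eta\delta)\subseteq\Sol(E,\eta)$. Conversely, let $g$ solve $E$, so that $g(X)=tg$. It suffices to find a valuation $h$ such that $\delta h$ agrees with $g$ on the variables in $E$ and in the values of $\eta$. For Bind, take $h=g$. For Restrict, $g(Y)$ is a subterm of $g(X)$, so its scope lies in $\pi(X)\cap\pi(Y)$. Take $h(Y')=g(Y)$, and let $h$ agree with $g$ elsewhere. This proves the claim.

A failing state has no solution. Indeed, a valuation cannot change a nonflexible head, identify a term with a proper subterm, or put a forbidden parameter into $g(X)$. By the claim, $E_0$ then has no solution either.

If the run returns $\mu$, the claim gives $\Sol(E_0,\mathrm{id})=\Sol(\varnothing,\mu)$. The inclusion from left to right is the factorization. The reverse inclusion, applied to the identity valuation, shows that $\mu$ is a valuation solving $E_0$. A variable replaced by some $\delta$ never reappears in an equation or in a value of $\eta$, so $\mu$ is idempotent.
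\end{proof}

\begin{remark}[Acyclic substitutions]
In~\cite{tokuo}, solutions are finite acyclic substitutions that respect permissions and are iterated until they stabilize. Their iterates are valuations, so the theorem applies to them. Iteration does not change $\mu$, so the computed answers defined below are those of~\cite{tokuo}. Our factor $h$ is applied once and need not be acyclic, which is all that the answer theory requires.
\end{remark}

\section{Symbolic execution}\label{sec:symbolic}

This section defines computed answers and describes their instances by ground valuations. After that, the unification algorithm is not needed again.

\subsection{Symbolic trees}

A \emph{symbolic root} is a sequent over symbolic terms whose flexible variables have empty permission.

\begin{definition}[Symbolic tree]
A \emph{symbolic tree} is a finite tree of inferences grown upward from a symbolic root by the rules of Definition~\ref{def:rules}, with the following changes. Eigenparameters are pairwise distinct and absent from the root. A parameter is \emph{active} at a node if it occurs in the root or is the eigenparameter of an inference on the path from the root to that node. The rule $(\exists)$ uses, in place of $t$, a new witness variable $U$ whose permission is the set of active parameters.

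A \emph{closing} of the tree selects in each leaf either an occurrence of $\top$ or two literals $p(\bar s)$, $\overline p(\bar t)$ at the same position. Its \emph{equations} are the $s_j\doteq t_j$ from all selected pairs.
\end{definition}

\begin{lemma}[Instantiation]\label{lem:instantiation}
Let $\Tree$ be a symbolic tree and $g$ a ground valuation. Every inference of $\Tree g$ is an inference of $\NA$. All leaves of $\Tree g$ are initial exactly when $g$ solves the equations of some closing of $\Tree$.
\end{lemma}

\begin{proof}
Certificates contain no terms, and a witness $U$ becomes the proof term $g(U)$. It remains to check freshness in $(\forall)$. By induction from the root, the scope of each sequent $S$ in $\Tree$ consists of active parameters. The eigenparameter of an inference with conclusion $S$ is not active at $S$, so it lies outside $\scope(S)\supseteq\scope(Sg)$. The second assertion restates the definition of an initial sequent.
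\end{proof}

\subsection{Answer projection}

For each $X\in A_G$, choose a distinct variable $X^\sharp$ of empty permission from the answer reserve. The symbolic root $S_{P,G}$ has one position. It carries $\NNF^-(F)$ for each $F\in P$ (or $\bot$ if $P$ is empty), and it carries $\NNF^+(G)$ with every $X\in A_G$ replaced by $X^\sharp$.

A ground valuation $g$ determines an answer $\sigma_g$ by $\sigma_g(X)=g(X^\sharp)$, and every answer arises in this way. By Lemma~\ref{lem:elementary}, $\sem{S_{P,G}\,g}$ is provably equivalent to $\widehat P\to G\sigma_g$. Since $\widehat P$ is closed, generalization and instantiation give
\begin{equation}\label{eq:correct}
 \sigma_g\in\Corr^{\mathrm H}_{\Amod}(P,G)\iff\HA\vdash\sem{S_{P,G}\,g}.
\end{equation}

\begin{definition}[Computed answer]
A \emph{computation} for $(P,G)$ is a symbolic tree with root $S_{P,G}$ together with a closing. It is \emph{successful} if scoped unification of its equations returns some $\mu$, where $C_0$ is the set of flexible variables of the tree. Its \emph{computed answer} sends $X\in A_G$ to $\mu(X^\sharp)$ with each flexible variable $V$ replaced by an object variable $Y_V$. The $Y_V$ are distinct and are fresh for $P$, $G$, and the tree. The computed answers form the set $\Comp^{\mathrm M}_{\Amod}(P,G)$.
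\end{definition}

The terms of a computed answer are ordinary, because $\mu(X^\sharp)$ has empty scope.

\begin{lemma}[Instances as solutions]\label{lem:answers}
Let $E$ be the equations of a computation. The set
\[
 \{\sigma_g: g\text{ is a ground valuation solving }E\}
\]
equals $\Inst(\theta)$ if the computation is successful with answer $\theta$, and it is empty otherwise.
\end{lemma}

\begin{proof}
The unsuccessful case is part of Theorem~\ref{thm:unification}. Suppose that unification returns $\mu$.

Let $g$ be a ground solution. It agrees with some $\mu h$ on $C_0$, which contains every $X^\sharp$. If $V$ occurs in $\mu(X^\sharp)$, then $h(V)$ is a subterm of the ordinary term $g(X^\sharp)$. Thus $\gamma(Y_V)=h(V)$ defines an ordinary substitution that fixes $\FV(G)$, and $\theta\gamma=\sigma_g$ on $A_G$.

Conversely, let $\gamma$ be an ordinary substitution fixing $\FV(G)\setminus A_G$. Put $h(V)=\gamma(Y_V)$ whenever $V$ occurs in some $\mu(X^\sharp)$, and send all other flexible variables to an object variable. Then $g=\mu h$ is a ground valuation solving $E$. Neither the symbolic rules nor unification introduce free object variables. Hence those in $\mu(X^\sharp)$ belong to $\FV(G)\setminus A_G$ and are fixed by $\gamma$. Again $\theta\gamma=\sigma_g$ on $A_G$.
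\end{proof}

\section{Focused execution}\label{sec:focused}

We now prove completeness for the most restrictive form of execution. Completeness of the other forms follows by inclusion.

\subsection{Phases and reference computations}

Formulas with head $\lor$, $\land$, $\forall$, or $\Box_i$ are \emph{asynchronous}. Along a branch, formula occurrences are ordered by creation, starting from a fixed order on the root. A \emph{border state} is a sequent that is not initial and has no asynchronous formula.

\begin{definition}[Focused tree]
An \emph{asynchronous phase} decomposes the oldest asynchronous occurrence, repeatedly and on every branch, until none remains. A \emph{trigger} of a sequent is one of the following:
\begin{enumerate}
\item an occurrence $u\at\exists xA$;
\item an occurrence $u\at\Diamond_iA$ with a target $v$ such that $u\leadsto_iv$;
\item a position $u$ with an index $i$ such that $\mathrm D_i\in\Amod$.
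\end{enumerate}
A \emph{focus} starts at a border state by applying the rule $(\exists)$, $(\Diamond_i)$, or $(\mathrm d_i)$ specified by a trigger. It then applies $(\exists)$ or a diamond rule to the formula just added, for as long as this is possible. An ordinary or symbolic tree is \emph{focused} if its branches alternate asynchronous phases and focuses. A branch may end at any point. We write $\FA\vdash S$ if $S$ has a focused derivation in $\NA$. The answers of successful focused computations form the set $\Comp^{\mathrm F}_{\Amod}(P,G)$.
\end{definition}

An asynchronous phase is finite, because each step lowers the number of logical operators in the sequent. A focus is finite, because the added formulas become smaller. Every sequent has finitely many triggers, and by persistence they remain triggers of all sequents above it.

A \emph{reference} tree is a symbolic tree built one inference at a time under the following policy. Each new parameter, witness variable, or position name is the first suitable one not yet used in the tree, and certificates are chosen by a fixed algorithm. A reference computation is a computation whose tree is of this kind. For $k=0,1,\ldots$, the \emph{reference enumeration} lists the reference computations of height at most $k$ and outputs the answers of the successful ones. The \emph{focused reference enumeration} lists only the focused ones. Each stage is finite and effective, since a tree of height at most $k$ has fewer than $2^k$ inferences, and there are finitely many choices for each inference and for the closing.

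\subsection{Search in rounds}

\begin{definition}[Search sequence]\label{def:search}
Let $S$ be a symbolic root. The tree $\Tree_0$ is the asynchronous phase from $S$. \emph{Round} $n\ge1$ extends $\Tree_{n-1}$ to $\Tree_n$ as follows. For each leaf $L$ of $\Tree_{n-1}$ and each trigger of $L$ in turn, extend every current leaf at or above $L$ by a focus on that trigger and then by an asynchronous phase.

Throughout, an initial sequent is never extended. Names and certificates follow the reference policy. The remaining choices, namely the order of work and the targets of later diamond steps within a focus, follow any fixed computable rule.
\end{definition}

Thus $\Tree_0\subseteq\Tree_1\subseteq\cdots$ is a computable sequence of finite focused reference trees. Each of their leaves is initial or is a border state.

\begin{lemma}[Closure at a finite stage]\label{lem:closure}
Let $S$ be a symbolic root and $g_0$ a ground valuation such that $Sg_0$ is valid. There are a number $n$ and a ground valuation $g$, agreeing with $g_0$ on $\Flex(S)$, such that every leaf of $\Tree_ng$ is initial.
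\end{lemma}

\begin{proof}
List the proof terms as $t_1,t_2,\ldots$ so that each occurs infinitely often. Define a ground valuation by
\[
 g(V)=\begin{cases}
 t_n&\text{if $V$ is introduced in round $n$ and $\Prm(t_n)\subseteq\pi(V)$,}\\
 g_0(V)&\text{otherwise.}
 \end{cases}
\]
It agrees with $g_0$ on $\Flex(S)$. Suppose that every $\Tree_ng$ has a leaf that is not initial. By persistence, no sequent below such a leaf is initial. K\"onig's lemma therefore gives leaves $L_n$ of $\Tree_n$, with $L_n$ at or above $L_{n-1}$, such that no $L_ng$ is initial. In particular, each $L_n$ is a border state, and the path from $L_{n-1}$ to $L_n$ contains a focus on every trigger of $L_{n-1}$. We build a countermodel to $Sg$ from the branch through these leaves.

The worlds are the positions on the branch. Let $R_i$ be the increasing union of the relations $\leadsto_i$ of the $L_n$. The Horn clauses hold by Lemma~\ref{lem:horn}. If $\mathrm D_i\in\Amod$, then $R_i$ is serial, since round $n$ gives every position of $L_{n-1}$ an $i$ child.

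The domain $D$ consists of the proof terms all of whose parameters become active on the branch. Constants and function symbols act by term formation. Object variables and these parameters are assigned to themselves, so each term of $D$ denotes itself. Put
\[
 \Gamma_u=\{Fg: u\at F\text{ occurs on the branch}\}.
\]
All parameters in these formulas belong to $D$, because $g$ does not enlarge scope. Let $p(\bar t)$ be true at $u$ exactly when $\overline p(\bar t)\in\Gamma_u$.

We show that every formula in $\Gamma_u$ is false at $u$, by induction on its number of logical operators.
\begin{enumerate}
\item[(i)] \emph{Literals and truth constants.} These are never removed, and no $L_ng$ is initial. Hence $\Gamma_u$ contains neither $\top$ nor a complementary pair. Its literals are then false by the choice of predicates, and $\bot$ is false.
\item[(ii)] \emph{Asynchronous formulas.} Each occurrence is decomposed on the branch, because the $L_n$ are border states. So $\Gamma_u$ contains both disjuncts of a disjunction, one conjunct of a conjunction, and an instance $B(a/x)$ of $\forall xB$ with $a\in D$. For $\Box_iB$, some $i$ child $v$ of $u$ has $B\in\Gamma_v$. In each case the induction hypothesis makes the formula false.
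\item[(iii)] \emph{The formula $\Diamond_iB$.} Let $uR_iv$. For large $n$, the occurrence and the target $v$ form a trigger of $L_{n-1}$. Round $n$ puts $B$ into $\Gamma_v$, so $B$ is false at $v$.
\item[(iv)] \emph{The formula $\exists xB$.} Let $t\in D$. Choose $n$ with $t_n=t$ so large that the occurrence is present in $L_{n-1}$ and the parameters of $t$ are active there. Round $n$ applies $(\exists)$ to this occurrence with a witness $U$, and $g(U)=t$. Thus $B(t/x)$ belongs to $\Gamma_u$ and is false at $u$.
\end{enumerate}
Every $i$ edge of $S$ belongs to $R_i$. Induction from the leaf positions of $S$ to its root now shows that $\sem{Sg}_u$ is false at $u$ for each position $u$ of $S$. Since $Sg=Sg_0$ is valid, this is a contradiction.
\end{proof}

\subsection{Adequacy and answer characterization}

Theorem~\ref{thm:certification} and Lemma~\ref{lem:closure} yield both characterizations, first for derivability and then for answers.

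\begin{theorem}[Adequacy]\label{thm:adequacy}
For every modal module $\Amod$ and every sequent $S$ over proof terms,
\[
 \HA\vdash\sem S\iff S\text{ is valid}\iff\FA\vdash S\iff\NA\vdash S .
\]
In particular, a source formula is a theorem of $\HA$ exactly when it is valid.
\end{theorem}

\begin{proof}
Theorems are valid by Lemma~\ref{lem:elementary}. If $S$ is valid, regard it as a symbolic root without flexible variables, and take $n$ and $g$ from Lemma~\ref{lem:closure}. Stop each branch of $\Tree_ng$ at its first initial sequent. The result is a derivation of $S$ by Lemma~\ref{lem:instantiation}, and it is focused because $g$ changes only terms. Focused derivations are derivations in $\NA$, and Theorem~\ref{thm:certification} completes the cycle. For a source formula $F$, take the sequent consisting of $\NNF^+(F)$.
\end{proof}

\begin{theorem}[Answer characterization]\label{thm:main}
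For every modal module $\Amod$, program $P$, and query $G$,
\[
 \Inst(\Comp^{\mathrm F}_{\Amod}(P,G))=\Corr^{\mathrm H}_{\Amod}(P,G)=\Inst(\Comp^{\mathrm M}_{\Amod}(P,G)).
\]
Every correct answer is an instance of the answer computed from some closing of some tree $\Tree_n$ in the search sequence of $S_{P,G}$. In particular, it is an instance of an answer output by both reference enumerations.
\end{theorem}

\begin{proof}
Let $\sigma$ be an instance of the answer of a successful computation. By Lemma~\ref{lem:answers}, $\sigma=\sigma_g$ for a ground solution $g$ of its equations. Lemma~\ref{lem:instantiation} gives $\NA\vdash S_{P,G}\,g$. By Theorem~\ref{thm:certification} and~\eqref{eq:correct}, $\sigma$ is correct.

Conversely, let $\sigma$ be correct, and write $\sigma=\sigma_{g_0}$. By~\eqref{eq:correct} and Lemma~\ref{lem:elementary}, $S_{P,G}\,g_0$ is valid. Take $n$ and $g$ from Lemma~\ref{lem:closure}. Then $\sigma_g=\sigma$, and $g$ solves the equations of a closing of $\Tree_n$ by Lemma~\ref{lem:instantiation}. By Lemma~\ref{lem:answers}, this computation is successful and $\sigma$ is an instance of its answer. It is a focused reference computation, so both enumerations reach it.

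We have shown $\Inst(\Comp^{\mathrm M}_{\Amod})\subseteq\Corr^{\mathrm H}_{\Amod}\subseteq\Inst(\Comp^{\mathrm F}_{\Amod})$. Since $\Comp^{\mathrm F}_{\Amod}\subseteq\Comp^{\mathrm M}_{\Amod}$, the three sets are equal.
\end{proof}

\begin{remark}[Individual computations]
The enumeration also matches each single successful computation. Replay its inferences and its closing under the reference policy. Position names and certificates do not enter the equations. Eigenparameters and witness variables are renamed bijectively, and permissions are carried to permissions. The ground solutions of the two sets of equations therefore give the same answers $\sigma_g$. By Lemma~\ref{lem:answers}, the replay is successful and its answer has the same instances. It is focused if the original is.
\end{remark}

\section{Answer conservativity for KDI4s5-\MProlog}\label{sec:conservativity}

We finish with the comparison made in~\cite[Section~7]{tokuo}. Let $\mathcal K$ be the module consisting of all $\mathrm D_i$, all $\mathrm I(i,j)$ with $i>j$, all $4(i,j,i)$, and all $5(i,i,i)$.

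Let $P$ and $\leftarrow\alpha_1,\ldots,\alpha_k$ be a program and a goal of Nguyen's pure KDI4s5-\MProlog{}~\cite[Definition~3.4]{nguyen}, over a signature with an infinite reserve of constants. Read the clauses of $P$ as closed formulas, and put $G=\alpha_1\land\cdots\land\alpha_k$ ($\neg\bot$ if $k=0$) and $A_G=\FV(G)$. Write $\Corr^{\mathrm N}$ and $\Comp^{\mathrm N}$ for Nguyen's correct and computed answers to this goal. We use the following results of~\cite{nguyen}, in the form recalled in~\cite[Section~7]{tokuo}.
\begin{enumerate}
\item[(N1)] An answer $\theta$ belongs to $\Corr^{\mathrm N}$ exactly when $\widehat P\to\forall\bar Y\,G\theta$ holds at the world $\tau$ in every constant-domain model with rigid terms whose frame has the form
\[
 W=\{\tau\}\cup W_m,\qquad R_i=W\times W_i,\qquad \varnothing\ne W_1\subseteq\cdots\subseteq W_m
\]
\cite[Definition~3.9 and Section~7.1]{nguyen}.
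\item[(N2)] We have $\Comp^{\mathrm N}\subseteq\Corr^{\mathrm N}$. For each $\theta\in\Corr^{\mathrm N}$ there are $\eta\in\Comp^{\mathrm N}$ and an ordinary substitution $\gamma$ with $G\theta=G\eta\gamma$ \cite[Theorems~5.16, 5.23, and~7.1]{nguyen}.
\end{enumerate}

\begin{corollary}[Answer conservativity]\label{cor:conservativity}
For $P$ and $G$ as above,
\[
 \Inst(\Comp^{\mathrm F}_{\mathcal K}(P,G))=\Inst(\Comp^{\mathrm M}_{\mathcal K}(P,G))
 =\Corr^{\mathrm H}_{\mathcal K}(P,G)=\Corr^{\mathrm N}=\Inst(\Comp^{\mathrm N}).
\]
\end{corollary}

\begin{proof}
The first two equalities are Theorem~\ref{thm:main}.

The frames in (N1) satisfy the clauses of $\mathcal K$. Conversely, let $uR_jv$ in a frame for $\mathcal K$, and write $R_i(u)$ for the set of $R_i$ successors of $u$. The clause $4(i,j,i)$ gives $R_i(v)\subseteq R_i(u)$. By seriality, choose $z\in R_i(v)$. Any $w\in R_i(u)$ satisfies $zR_iw$ by $5(i,i,i)$, and hence $vR_iw$ by $4(i,i,i)$. Thus $R_i(v)=R_i(u)$. The submodel generated by a world $\tau$ therefore has the form in (N1), with $W_i=R_i(\tau)$. Passing to it preserves truth at $\tau$. So the condition in (N1) is equivalent to validity for $\mathcal K$, and Theorem~\ref{thm:adequacy} gives the third equality.

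The last equality follows from (N2). Correct answers are closed under instances, and $G\theta=G\eta\gamma$ forces $\theta=\eta\gamma$ on $\FV(G)$.
\end{proof}

\section{Conclusion}

The answer characterization for \MMLP{} rests on three facts. The pairs of positions between which propagation preserves Hilbert theoremhood satisfy the selected Horn clauses. The instances of a computed answer are given by the ground solutions of its equations. Every valid instance of a symbolic root closes a finite stage of one fixed focused search. The last fact shows that completeness requires no backtracking over inference rules, only a search through stages and closings. The trees grow quickly, and we make no claim that this search is efficient.

\begin{thebibliography}{99}

\bibitem{tokuo}
K. Tokuo, ``Multimodal Logic Programming with Full Formulas,'' arXiv:2608.14297, 2026.

\bibitem{fitting}
M. Fitting, \emph{First-Order Logic and Automated Theorem Proving}, second edition, Springer, 1996.

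\bibitem{beckert}
B. Beckert and R. H\"ahnle, ``Analytic Tableaux,'' in W. Bibel and P. H. Schmitt (eds.), \emph{Automated Deduction: A Basis for Applications}, Volume I, Kluwer, 1998.

\bibitem{smullyan}
R. M. Smullyan, \emph{First-Order Logic}, Springer, 1968.

\bibitem{giese}
M. Giese, \emph{Proof Search Without Backtracking for Free Variable Tableaux}, doctoral dissertation, Universit\"at Karlsruhe, 2002.

\bibitem{wirth}
C.-P. Wirth, ``Full First-Order Sequent and Tableau Calculi With Preservation of Solutions and the Liberalized $\delta$-Rule but Without Skolemization,'' arXiv:0902.3730.

\bibitem{brunnler}
K. Br\"unnler, ``Deep Sequent Systems for Modal Logic,'' \emph{Archive for Mathematical Logic}, 48(6), 551--577, 2009.

\bibitem{lyon}
T. S. Lyon and E. Orlandelli, ``Nested Sequents for Horn-Characterizable Quantified Modal Logics with Equality via Reachability Rules,'' arXiv:2604.18403, 2026.

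\bibitem{gore}
R. Gor\'e, L. Postniece, and A. Tiu, ``On the Correspondence between Display Postulates and Deep Inference in Nested Sequent Calculi for Tense Logics,'' \emph{Logical Methods in Computer Science}, 7(2), 2011, arXiv:1103.5286.

\bibitem{tiu}
A. Tiu, E. Ianovski, and R. Gor\'e, ``Grammar Logics in Nested Sequent Calculus: Proof Theory and Decision Procedures,'' in \emph{Advances in Modal Logic 9}, pp. 516--537, College Publications, 2012.

\bibitem{blackburn}
P. Blackburn, M. de Rijke, and Y. Venema, \emph{Modal Logic}, Cambridge University Press, 2001.

\bibitem{andreoli}
J.-M. Andreoli, ``Logic Programming with Focusing Proofs in Linear Logic,'' \emph{Journal of Logic and Computation}, 2(3), 297--347, 1992.

\bibitem{chaudhuri}
K. Chaudhuri, S. Marin, and L. Stra{\ss}burger, ``Focused and Synthetic Nested Sequents,'' in \emph{Foundations of Software Science and Computation Structures}, Lecture Notes in Computer Science, 9634, pp. 390--407, Springer, 2016.

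\bibitem{martelli}
A. Martelli and U. Montanari, ``An Efficient Unification Algorithm,'' \emph{ACM Transactions on Programming Languages and Systems}, 4(2), 258--282, 1982.

\bibitem{miller}
D. Miller, ``Unification under a Mixed Prefix,'' \emph{Journal of Symbolic Computation}, 14(4), 321--358, 1992.

\bibitem{nadathur}
G. Nadathur, B. Jayaraman, and K. Kwon, ``Scoping Constructs in Logic Programming: Implementation Problems and Their Solution,'' \emph{The Journal of Logic Programming}, 25(2), 119--161, 1995.

\bibitem{nguyen}
L. A. Nguyen, ``Multimodal Logic Programming,'' \emph{Theoretical Computer Science}, 360(1--3), 247--288, 2006.

\end{thebibliography}
\end{document}
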